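# Sharp pathwise error estimates for the logarithmic barrier method in stochastic linear quadratic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the logarithmic barrier method, with parameter $\varepsilon$, for strongly convex stochastic linear quadratic problems with bounded random coefficients and non-negative controls. Bonnans and Silva proved that the squared error of the control, state and adjoint state has expectation $O(\varepsilon)$. We determine what remains of this estimate on individual sample paths. Almost surely, the squared error is $O(\varepsilon|\log\varepsilon|^\gamma)$ for every $\gamma>0$. No monotone factor that dominates none of these powers is valid for all problems. For each such factor we construct a scalar problem with controlled diffusion in which the bound fails almost surely, although the mean square error is $o(\varepsilon)$. We also bound the expected maximum over $\varepsilon$ of the normalized squared error, with a constant depending only on bounds for the data. This estimate loses one power of the logarithm, and that exponent is optimal.

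**Key-words:** Stochastic control, linear quadratic problems, logarithmic barrier, central path, almost sure convergence rate, lower bounds.

## 1 Introduction

Stochastic linear quadratic (LQ) problems with sign constraints arise, for instance, in portfolio selection without short selling. Homogeneous problems with a scalar state reduce to Riccati equations [6], and one-dimensional problems with interval constraints have been analyzed through their free boundaries [10]. For general problems, a natural approximation replaces the constraint by a logarithmic barrier with weight $\varepsilon$. The resulting solutions form the *central path*.

In the deterministic case the central path converges with order $\sqrt\varepsilon$ (Weiser [13]; see [1] for expansions). Bonnans and Silva [3] extended this estimate to strongly convex stochastic LQ problems with bounded random coefficients. If $\mathcal E(\varepsilon)$ is the squared error of the control, state and adjoint state along a sample path, their Theorem 3 reads $\mathbb E\,\mathcal E(\varepsilon)=O(\varepsilon)$.

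A controller experiences only one sample path, so it is natural to ask whether the expectation can be removed. Along a geometric sequence of parameters, the Borel–Cantelli lemma gives $\mathcal E(\varepsilon)=O(\varepsilon|\log\varepsilon|^\gamma)$ almost surely for $\gamma>1$. For discretizations of stochastic differential equations, such losses are reduced by using moments of all orders [7], and laws of the iterated logarithm are known for additive noise [4]. Here the assumptions provide second moments, and the higher moment estimates of [9] for LQ problems require a small control coefficient in the diffusion. We know of no earlier study of pathwise rates for the central path.

In this work we answer the question under the assumptions of [3], recalled as (H1) and (H2) below. Let $\phi:(0,1)\to[1,\infty)$ be nonincreasing. Theorems 6 and 10 show that

$$
\mathcal E(\varepsilon)=O(\varepsilon\phi(\varepsilon))\ \text{ a.s. for every problem}
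\quad\Longleftrightarrow\quad
\liminf_{\varepsilon\downarrow0}\frac{\log\phi(\varepsilon)}{\log|\log\varepsilon|}>0 .
$$

Thus every positive power of the logarithm suffices, while a constant, or any power of $\log|\log\varepsilon|$, does not. The counterexamples are scalar and satisfy strict complementarity, and they fail along the sequence $\varepsilon=4^{-k}$. For constants that depend only on bounds for the data, we prove

$$
\mathbb E\sup_{\varepsilon_*\le\varepsilon\le1}\mathcal E(\varepsilon)/\varepsilon\le K(1+|\log\varepsilon_*|).
$$

The power of the logarithm here cannot be lowered, even for a bound in probability (Corollary 3 and Theorem 11).

The upper bound compares the central path with finitely many solutions of a problem posed on the critical cone, as in the sensitivity analysis of Mignot [11] and Haraux [5]. In the examples, the Brownian motion selects a value of $\varepsilon$ by bisection. For that value, the constraints let the error grow repeatedly and prevent it from shrinking. Bisection is the classical reason why threshold functions fail the uniform martingale law of large numbers [8, 12]. The amplification alternates arithmetic and harmonic means, in the spirit of laminate constructions for elliptic equations [2].

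The article has two further sections. Section 2 states the problems and their optimality conditions. Section 3 proves the upper bounds and then constructs the examples.

## 2 Problem Statement and Optimality Conditions

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\mathcal F_t)$. We write $\mathbb E_\tau=\mathbb E(\cdot\,|\mathcal F_\tau)$ and $a^-=\max(-a,0)$. Let $\mathcal U$ be the space of progressively measurable $\mathbb R^m$-valued processes with $\|u\|_2^2:=\mathbb E\int_0^T|u|^2dt<\infty$, and let $\mathcal U^+$ be its non-negative cone. The state associated with $u\in\mathcal U$ solves

$$
dy=(A_0y+B_0u+D_0)\,dt+\sum_{i=1}^d(A_iy+B_iu+D_i)\,dW^i,\qquad y(0)=x_0\in\mathbb R^n. \tag{1}
$$

The cost involves matrices $R,C,M$ and an adapted reference state $\bar y$ with $\mathbb E\sup_t|\bar y|^2<\infty$. We assume throughout:

**(H1)** The coefficients $A_i,B_i,D_i$ are progressively measurable and bounded by $\bar D$.

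**(H2)** The matrices $R,C$ are progressively measurable and $M$ is $\mathcal F_T$-measurable. All three are symmetric, positive semidefinite and bounded by $\bar C$, and $R\ge\alpha I$ with $\alpha>0$.

The letter $K$ denotes constants that depend only on $n,m,d,T,\alpha,\bar C,\bar D$.

### 2.1 The initial problem

The initial problem is to minimize over $\mathcal U^+$ the strongly convex function

$$
J_0(u):=\tfrac12\,\mathbb E\Big(\int_0^T\big[u^\top Ru+(y-\bar y)^\top C(y-\bar y)\big]dt+y(T)^\top My(T)\Big).
$$

Our placement of the factors $1/2$ differs from [3] only by a rescaling of the weights and of $\varepsilon$. The adjoint state associated with $u$ solves

$$
dp=-\Big[A_0^\top p+\sum_iA_i^\top q^i+C(y-\bar y)\Big]dt+\sum_iq^i\,dW^i,\qquad p(T)=My(T). \tag{2}
$$

We call $z=(u,y,p,q)$ a *trajectory*. Its *multiplier* is the gradient of $J_0$ at $u$, namely

$$
\lambda=Ru+B_0^\top p+\sum_iB_i^\top q^i. \tag{3}
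$$

The unique optimal trajectory $z_0$ is characterized by

$$
u_0^i\ge0,\qquad \lambda_0^i\ge0,\qquad u_0^i\lambda_0^i=0\quad\text{a.e.},\quad 1\le i\le m. \tag{4}
$$

*Strict complementarity* means that $u_0^i+\lambda_0^i>0$ a.e. for all $i$.

### 2.2 The penalized problem

For $\varepsilon>0$, the penalized problem is to minimize $J_0(u)-\varepsilon\,\mathbb E\int_0^T\sum_i\log u^i\,dt$ over $\mathcal U^+$. By [3, Section 2.2], it has a unique solution, whose trajectory $z_\varepsilon$ satisfies

$$
u_\varepsilon^i>0,\qquad u_\varepsilon^i\lambda_\varepsilon^i=\varepsilon\quad\text{a.e.} \tag{5}
$$

For a stopping time $\tau\le T$, define the random quantity

$$
\|z\|_{[\tau]}^2:=\int_\tau^T(|u|^2+|q|^2)\,dt+\sup_{[\tau,T]}|y|^2+\sup_{[\tau,T]}|p|^2 .
$$

We write $\|z\|:=\|z\|_{[0]}$. The *pathwise squared error* is $\mathcal E(\varepsilon):=\|z_\varepsilon-z_0\|^2$.

A *variation* is a solution $Z=(v,Y,P,Q)$ of (1)–(2) with $D_i=0$, $\bar y=0$ and any deterministic initial state. Its multiplier, given by (3), is denoted by $\mu$. Variations form a vector space that contains the differences of trajectories. The standard estimates for linear forward and backward equations [14] give

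$$
\mathbb E_\tau\Big(\|Z\|_{[\tau]}^2+\int_\tau^T|\mu|^2dt\Big)\le K\Big(|Y(\tau)|^2+\mathbb E_\tau\int_\tau^T|v|^2dt\Big). \tag{6}
$$

Itô's formula for $P\cdot Y$, together with (H2), gives

$$
\alpha\,\mathbb E_\tau\int_\tau^T|v|^2dt\le P(\tau)\cdot Y(\tau)+\mathbb E_\tau\int_\tau^Tv\cdot\mu\,dt. \tag{7}
$$

Finally, let $\Phi$ be the fundamental matrix of the homogeneous state equation with zero control. It is continuous and invertible [14, Chapter 1].

## 3 Main Results

### 3.1 Mean square estimates

We begin with a conditional stability estimate. An unconstrained analogue is [9, Lemma 3.1].

**Lemma 1.** *Let $Z$ be a variation, $\tau\le T$ a stopping time, $\Gamma\in\mathcal F_\tau$, and $f\ge0$ a square integrable process. Suppose that $v\cdot\mu\le f^2+f(|v|+|\mu|)$ for a.a. $(t,\omega)$ with $\omega\in\Gamma$ and $t>\tau(\omega)$. Then*

$$
\mathbb E_\tau\|Z\|_{[\tau]}^2\le K\Big(|Y(\tau)|^2+\mathbb E_\tau\int_\tau^Tf^2dt\Big)\quad\text{on }\Gamma .
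$$

*Proof.* Let $\Theta^2$ be the left side of (6), and let $F^2=\mathbb E_\tau\int_\tau^Tf^2dt$. Since $|P(\tau)|\le\Theta$, the right side of (7) is at most $\Theta|Y(\tau)|+F^2+2F\Theta$ on $\Gamma$. Insert this in (6) and apply Young's inequality. ∎

The hypothesis will be checked coordinatewise by the next lemma.

**Lemma 2.** *Let $a,b>0$ with $ab=\varepsilon$, and let $\hat a,\hat b\in\mathbb R$. Put $\Delta=(a-\hat a)(b-\hat b)$ and $\delta=|a-\hat a|+|b-\hat b|$.*

*(i) If $\hat a,\hat b\ge0$, then $\Delta\le\big(\sqrt\varepsilon-\sqrt{\hat a\hat b}\,\big)^2$.*

*(ii) If $\hat a\hat b=0$, then $\Delta\le\varepsilon+(\hat a^-+\hat b^-)\delta$.*

*(iii) If $\hat a\hat b=0$ and $\hat a+\hat b>0$, then $\Delta\le\varepsilon\delta/(\hat a+\hat b)$.*

*Proof.* For (i), expand $\Delta$ and use $\hat ab+a\hat b\ge2\sqrt{\varepsilon\hat a\hat b}$. For the other claims we may assume $\hat b=0$. Then $\Delta=\varepsilon-\hat ab\le\varepsilon+\hat a^-|b-\hat b|$, which gives (ii). Also $\Delta=\varepsilon(a-\hat a)/a$ is positive only if $a>\hat a$, which gives (iii). ∎

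**Corollary 3.** *The central path has a version that is almost surely continuous in $\varepsilon\ge0$ for the norm $\|\cdot\|$. For $0\le a<b$ and $0<\varepsilon_*<1$, this version satisfies*

$$
\mathbb E\sup_{h,h'\in[a,b]}\|z_{h^2}-z_{h'^2}\|^2\le K(b-a)^2, \tag{8}
$$

$$
\mathbb E\sup_{\varepsilon_*\le\varepsilon\le1}\mathcal E(\varepsilon)/\varepsilon\le K(1+|\log\varepsilon_*|). \tag{9}
$$

*Under strict complementarity, $\mathbb E\,\mathcal E(\varepsilon)=o(\varepsilon)$.*

*Proof.* Lemmas 1 and 2(i) give $\mathbb E\|z_{h^2}-z_{h'^2}\|^2\le K(h-h')^2$. Hence the largest increment on the dyadic partition of $[a,b]$ of level $l$ has second moment at most $K2^{-l}(b-a)^2$. Kolmogorov's chaining argument yields the continuous version and (8).

By (8) with $a=0$, the supremum of $\mathcal E(h^2)/h^2$ over $h\in[2^{-i-1},2^{-i}]$ has expectation at most $4K$. Summing over the relevant $i$ gives (9).

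For the last claim, Lemma 2(i) and (iii) allow the choice $f=\sum_i\min\{\sqrt\varepsilon,\ \varepsilon/(u_0^i+\lambda_0^i)\}$ in Lemma 1. Dominated convergence gives $\|f\|_2^2=o(\varepsilon)$. ∎

We use the continuous version from now on. The variation $Z=(z_\varepsilon-z_0)/\sqrt\varepsilon$ satisfies $v\cdot\mu\le m$. By Lemma 1 and continuity in time, it therefore satisfies

$$
\mathbb E_\tau\|Z\|_{[\tau]}^2\le K(1+|Y(\tau)|^2),\qquad |P(t)|\le K(1+|Y(t)|)\ \text{ for all }t. \tag{10}
$$

### 3.2 The almost sure estimate

For a stopping time $\sigma\le T$, consider the closed convex cone

$$
\mathcal K_\sigma:=\{v\in\mathcal U:\ v=0\text{ on }[0,\sigma],\ \ v^i=0\text{ where }\lambda_0^i>0,\ \ v^i\ge0\text{ where }u_0^i=0\}.
$$

Let $J^x$ be the cost $J_0$ with $D_i=0$, $\bar y=0$ and initial state $x$. Let $Z^{\sigma,x}$ be the variation starting from $x$ whose control minimizes $J^x$ over $\mathcal K_\sigma$. Then $Y^{\sigma,x}(\sigma)=\Phi(\sigma)x$.

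Omit the superscripts for a moment. For $t>\sigma$, the optimality condition says that $\mu^i=0$ where $u_0^i>0$, and that $\mu^i\ge0$ and $\mu^iv^i=0$ where $u_0^i=\lambda_0^i=0$. Consequently

$$
(u_0^i+sv^i)(\lambda_0^i+s\mu^i)=0\qquad\text{for }t>\sigma,\ s>0. \tag{11}
$$

Moreover, the process

$$
g_s^{\sigma,x}:=\mathbf 1_{\{t>\sigma\}}\sum_i\big[(u_0^i/s+v^i)^-+(\lambda_0^i/s+\mu^i)^-\big]
$$

decreases to $0$ a.e. as $s\downarrow0$. It is dominated by $\sum_i(|v^i|+|\mu^i|)$, so $\|g_s^{\sigma,x}\|_2\to0$.

**Lemma 4.** *Let $\mathcal X\subset\mathbb R^n$ be finite and let $\eta>0$. Define $\sigma_0=0$ and*

$$
\sigma_{j+1}=T\wedge\inf\Big\{t\ge\sigma_j:\ \max_{x\in\mathcal X}|Y^{\sigma_j,x}(t)-Y^{\sigma_j,x}(\sigma_j)|\ge\eta\Big\}.
$$

*Almost surely, $\sigma_j=T$ for all large $j$.*

*Proof.* Fix $x$ and write $v_j=v^{\sigma_j,x}$. The cones $\mathcal K_{\sigma_j}$ decrease and contain $0$. Thus $J^x(v_j)$ is nondecreasing and bounded by $J^x(0)$. By strong convexity,

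$$
\tfrac\alpha2\|v_k-v_j\|_2^2\le J^x(v_k)-J^x(v_j)\qquad(k>j).
$$

Hence $(v_j)$ is Cauchy. By (6), along a subsequence the paths $Y^{\sigma_j,x}$ almost surely converge uniformly, for all $x\in\mathcal X$. They are then equicontinuous. Since $\sigma_{j+1}-\sigma_j\to0$, there is a $j$ for which all their oscillations on $[\sigma_j,\sigma_{j+1}]$ are less than $\eta$. For this $j$ we have $\sigma_{j+1}=T$. ∎

The next lemma gives tail bounds of any polynomial order, once an event of small probability, independent of $\varepsilon$, has been removed.

**Lemma 5.** *Let $r\in\mathbb N^*$ and $\delta>0$. There exist an event $\Omega_*$ with $\mathbb P(\Omega_*)\ge1-\delta$ and constants $K_*,s_*>0$ such that*

$$
\mathbb P\big(\Omega_*\cap\{\mathcal E(\varepsilon)>K_*8^L\varepsilon\}\big)\le K_*2^{-rL}
$$

*for all $\varepsilon>0$ and $L\in\mathbb N^*$ with $2^L\sqrt\varepsilon\le s_*$.*

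*Proof.* **Step 1: the event $\Omega_*$.** Let $\eta\in(0,1/4)$, to be fixed in Step 3. Choose $\Lambda$ such that $|\Phi|,|\Phi^{-1}|\le\Lambda$ on $[0,T]$ with probability at least $1-\delta/3$. Let $\mathcal X$ be a finite $(\eta/\Lambda)$-net of the ball of radius $\Lambda$. By Lemma 4, choose $I$ with $\mathbb P(\sigma_I<T)\le\delta/3$. By Doob's inequality, choose $s_*$ so small that the continuous martingale

$$
\Xi(t):=\mathbb E_t\int_0^T\sum_{j<I}\sum_{x\in\mathcal X}\big(g_{s_*}^{\sigma_j,x}\big)^2
$$

stays below $\eta^2$ with probability at least $1-\delta/3$. Let $\Omega(t)$ be the event that $|\Phi|,|\Phi^{-1}|\le\Lambda$ and $\Xi\le\eta^2$ on $[0,t]$. Set $\Omega_*=\Omega(T)\cap\{\sigma_I=T\}$.

**Step 2: one doubling of the error.** Put $h=\sqrt\varepsilon$. Let $\tau_l$ be the first time at which $|y_\varepsilon-y_0|=2^lh$, with $\tau_l=\infty$ if there is none. Fix $l_0$ with $2^{-l_0}\le\eta$. For $l_0\le l<L$, define

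$$
F_l:=\bigcup_{j<I}\{\sigma_j\le\tau_l<\tau_{l+1}\le\sigma_{j+1}\}\cap\Omega(\tau_l)\ \in\mathcal F_{\tau_{l+1}} .
$$

We claim that

$$
\mathbb P(F_l\,|\,\mathcal F_{\tau_l})\le K_1\eta^2, \tag{12}
$$

where $K_1$ depends only on the same quantities as $K$.

Put $s=2^lh\le s_*$. On $\{\sigma_j\le\tau_l<\sigma_{j+1}\}\cap\Omega(\tau_l)$, the vector $e=(y_\varepsilon-y_0)(\tau_l)/s$ has norm one. Hence $|e-\Phi(\sigma_j)x|\le\eta$ for some $x\in\mathcal X$. Split this event into disjoint events $\Gamma_{j,x}\in\mathcal F_{\tau_l}$ according to the first such $x$. On $\Gamma_{j,x}$,

$$
|Y^{\sigma_j,x}(t)-e|\le2\eta\qquad(\sigma_j\le t\le\sigma_{j+1}). \tag{13}
$$

Apply Lemma 1 on $\Gamma_{j,x}$ to the variation $z_\varepsilon-z_0-sZ^{\sigma_j,x}$, at time $\tau_l\wedge T$. By (11) and Lemma 2(ii), we may take $f=\sqrt m\,h+s\,g_{s_*}^{\sigma_j,x}$. We have $h\le\eta s$ and $\Xi(\tau_l)\le\eta^2$. Using also (13) at time $\tau_l$, we obtain

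$$
\mathbb E_{\tau_l}\sup_{t\ge\tau_l}|y_\varepsilon-y_0-sY^{\sigma_j,x}|^2\le K\eta^2s^2\quad\text{on }\Gamma_{j,x}.
$$

On $F_l\cap\Gamma_{j,x}$, at time $\tau_{l+1}$, we have $|y_\varepsilon-y_0|=2s$, while $|sY^{\sigma_j,x}|\le3s/2$ by (13). Chebyshev's inequality proves (12).

**Step 3: many doublings.** Fix $\eta$ so that $K_1\eta^2\le2^{-r-1}$. On $\Omega_*\cap\{\tau_L<\infty\}$, the event $F_l$ can fail only if $(\tau_l,\tau_{l+1})$ contains one of $\sigma_1,\dots,\sigma_I$. Thus at least $L-l_0-I$ of the events $F_l$ occur. By (12) and successive conditioning, any $k$ prescribed ones occur together with probability at most $2^{-(r+1)k}$. There are at most $2^L$ sets of indices, so

$$
\mathbb P(\Omega_*\cap\{\tau_L<\infty\})\le2^{(r+1)(l_0+I)}\,2^{-rL}. \tag{14}
$$

**Step 4: the other components.** Let $Z=(z_\varepsilon-z_0)/h$ and $\mathcal A(t)=\int_0^{t\wedge\tau_L}(|v|^2+|Q|^2)$. By (10),

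$$
\mathbb E_\tau[\mathcal A(T)-\mathcal A(\tau)]\le K4^L
$$

for every stopping time $\tau$. Apply Markov's inequality at the times when $\mathcal A$ reaches the successive multiples of $2K4^L$. This gives $\mathbb P(\mathcal A(T)\ge2iK4^L)\le2^{-i}$ for every integer $i\ge1$, and we take $i=rL$.

If $\tau_L=\infty$ and $\mathcal A(T)<2rLK4^L$, the second inequality in (10) gives $\mathcal E(\varepsilon)\le Kr8^L\varepsilon$. Together with (14), this proves the lemma. ∎

**Theorem 6.** *Assume (H1) and (H2). Almost surely, for every $\gamma>0$,*

$$
\mathcal E(\varepsilon)=O(\varepsilon|\log\varepsilon|^\gamma)\qquad\text{as }\varepsilon\downarrow0 .
$$

*Proof.* It suffices to treat each rational $\gamma>0$. Put $h_k=\exp(-k^{1/3})$ and $L_k=\lceil(\gamma/9)\log_2k\rceil$. Then $2^{L_k}h_k\to0$ and $8^{L_k}\le8|\log h_k|^\gamma$.

Apply Lemma 5 with $r\ge18/\gamma$, so that $\sum_k2^{-rL_k}<\infty$. The Borel–Cantelli lemma gives $\mathcal E(h_k^2)=O(h_k^2|\log h_k|^\gamma)$ almost surely on $\Omega_*$. Since $\delta$ is arbitrary, this holds almost surely.

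For the intermediate parameters, (8) gives

$$
\mathbb E\sum_kh_k^{-2}\sup_{h_{k+1}\le h\le h_k}\|z_{h^2}-z_{h_k^2}\|^2\le K\sum_kk^{-4/3}<\infty .
$$

The summands on the left are therefore almost surely bounded. As $h_{k+1}/h_k\to1$, the result follows. ∎

**Remark.** If the diffusion is uncontrolled, that is, $B_i=0$ for $i\ge1$, there is no loss for $u$, $y$ and $p$. Indeed, for $Z=(z_\varepsilon-z_0)/\sqrt\varepsilon$, the inequality $v\cdot(Rv+B_0^\top P)\le m$ and (10) give $|v|\le K(1+|Y|)$. Since $Y(t)=\Phi(t)\int_0^t\Phi^{-1}B_0v$, Gronwall's lemma bounds $v,Y,P$ by a finite random variable that does not depend on $\varepsilon$.

### 3.3 A family of scalar problems

**Parameters.** Let $j$ range over $\mathcal J=\{1\}$ or $\mathcal J=\mathbb N^*$. Choose $b_j\in(0,1)$ with $\sum_jb_j<\infty$, and put

$$
\kappa_j=\frac1{1-b_j^2},\qquad c_0=2\prod_j(1+b_j),\qquad \bar S=2\prod_j\frac{1+b_j}{1-b_j}.
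$$

Choose integers $N_j=2^{L_j}$ and numbers $\rho_j\in(0,1)$ such that

$$
\begin{aligned}
&N_j\ge2\bar S^2,\qquad N_j^{15N_j}\le\rho_j^{-1/2}&&\text{for all }j,\\
&N_j\ge N_{j-1},\qquad \rho_j\le\rho_{j-1}^8,\qquad N_j^4\le|\log\rho_j|&&\text{for }j\ge2 .
\end{aligned} \tag{15}
$$

Define *scales* and *thresholds* by

$$
h_{j,k}=\rho_jN_j^{10k},\qquad s_{j,k}=N_j^5h_{j,k},\qquad1\le k\le N_j .
$$

They alternate as $k$ increases, and they lie in $[\rho_j,\rho_j^{1/2}]$.

**Blocks and steps.** Starting at $t=1$, place consecutive time intervals, called *blocks*, of lengths $2^{-j-1}N_j^{-2}$. They fill an interval $[1,t_*)$ with $t_*\le3/2$. Divide block $j$ into $L_j+1$ equal *steps*, and let $\xi_{j,l}$ be the sign of the increment of the scalar Brownian motion $W$ over step $l$.

On a step $[t_0,t_1)$, this sign equals $\int_{t_0}^{t_1}\psi\,dW$, where

$$
\psi(t)=\sqrt{\frac2{\pi(t_1-t)}}\exp\Big(-\frac{(W(t)-W(t_0))^2}{2(t_1-t)}\Big)>0 .
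$$

In particular $\mathbb E\int_{t_0}^{t_1}\psi^2dt=1$. The prefactor is at least one, so $\mathbb E\int_{t_0}^{t_1}\sqrt{\log^+(1/\psi)}\,dt\le\sqrt2\,(t_1-t_0)$. Summing over the steps and using Markov's inequality, we get

$$
(dt\otimes\mathbb P)\{1\le t<t_*,\ \psi<\theta\}\le|\log\theta|^{-1/2}\qquad(0<\theta<1). \tag{16}
$$

The first $L_j$ steps of block $j$ are *search steps*. They perform a bisection of the list $1,\dots,N_j$. At each search step the current list is split into a lower and an upper half. The threshold of the step is $s_{j,k'}$, where $k'$ is the largest index in the lower half. We keep the lower half if $\xi_{j,l}=-1$, and the upper half otherwise.

One index $\zeta_j$ remains after these steps. The last step of the block is the *closing step*, and its threshold is $s_{j,\zeta_j}$.

We write $s$ for the threshold of the current step. It is known when the step begins. By (15), the thresholds of the steps of block $i$ sum to at most $N_i\rho_i^{1/2}\le\rho_i^{1/4}$. Hence

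$$
\sum_{\text{all steps}}s\le\tfrac14,\qquad\sum_{\text{steps after block }j}s\le\rho_j. \tag{17}
$$

**Data.** Define

$$
w_j=\frac1{1+b_j\xi_{j,L_j+1}},\qquad M=c_0\prod_jw_j-1,\qquad U=\sum_{\text{search steps}}s\xi,\qquad V=\sum_{\text{closing steps}}s\xi .
$$

The variables $M,U,V$ are $\mathcal F_{t_*}$-measurable, and $1\le M\le\bar S-1$. Take $n=m=d=1$, $T=3$, $x_0=0$, $A_0=A_1=0$, $R=1$, $\bar y=-1$, and

$$
B_0=\mathbf 1_{[0,1)},\qquad B_1=\mathbf 1_{[1,3]},\qquad D_0=\Big(\frac{V-U}M-U\Big)\mathbf 1_{[2,3]},\qquad D_1=\frac1M\mathbf 1_{[t_*,3]} .
$$

Let $C=0$ on $[1,3]$. If $\mathcal J=\mathbb N^*$, let $C=\rho_j$ on $[1-\frac1j,1-\frac1{j+1})$. If $\mathcal J=\{1\}$, let $C=\rho_1$ on $[0,1)$.

By (17), assumptions (H1) and (H2) hold with $\alpha=\bar D=1$ and $\bar C=\bar S-1$. In this subsection, $K$ therefore depends only on $\bar S$.

**Lemma 7.** *The solution of the initial problem is given by*

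$$
(u_0,\lambda_0)=
\begin{cases}
(0,\ \int_t^1C)&\text{on }[0,1),\\
(s\psi,\ 0)&\text{on search steps},\\
(0,\ s\psi)&\text{on closing steps},\\
(0,\ 1)&\text{on }[t_*,3].
\end{cases}
$$

*In particular, strict complementarity holds.*

*Proof.* For this control, $y_0=0$ on $[0,1]$ and $My_0(3)=V-U+W(3)-W(t_*)$. On $[0,1]$, set $p_0(t)=\int_t^1C$ and $q_0=0$. On $[1,3]$, set $q_0=\lambda_0-u_0$ and $p_0(t)=\int_1^tq_0\,dW$. Then (2), (3) and (4) hold. ∎

The amplification of the error is governed by the following recursion. Given $\kappa>1$ and independent uniform signs $\xi_1,\dots,\xi_L$, define

$$
a_L=\kappa,\qquad
a_{l-1}=\begin{cases}\dfrac{2a_l}{1+a_l/\kappa}&\text{if }\xi_l=-1,\\[3mm]\dfrac{1+a_l}2&\text{if }\xi_l=1,\end{cases}
\qquad
G_{\kappa,L}=\prod_{l:\,\xi_l=-1}\frac2{1+a_l/\kappa}. \tag{18}
$$

Thus $a_{l-1}$ is either the harmonic mean of $a_l$ and $\kappa$, or the arithmetic mean of $a_l$ and $1$.

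**Lemma 8.** *Let*

$$
\beta(\kappa):=\max\Big\{\frac1{10}\log_2\frac{4\kappa}{3\kappa+1},\ \ \frac12-\frac2{\log\kappa}\Big\}>0 .
$$

*For fixed $\kappa>1$, $\ \mathbb P\big(G_{\kappa,L}\ge2^{\beta(\kappa)L}\big)\to1$ as $L\to\infty$.*

*Proof.* All $a_l$ lie in $[1,\kappa]$, so every factor of $G_{\kappa,L}$ is at least one. If $(\xi_l,\xi_{l+1})=(-1,1)$, then $a_l\le(1+\kappa)/2$, and the factor with index $l$ is at least $4\kappa/(3\kappa+1)$. By the law of large numbers, this pattern occurs at least $L/10$ times with probability tending to one. This proves the bound with the first exponent.

For the second exponent, put

$$
\ell=\tfrac12\log\kappa,\qquad \chi_l=\log a_l-\ell\in[-\ell,\ell],\qquad g_l=\log\big(1+e^{-(\ell+\xi_l\chi_l)}\big)\in[0,\log2].
$$

The recursion becomes $\chi_{l-1}=\chi_l-\xi_l(\log2-g_l)$. Since $te^{-t}\le1/e$, we have $(\ell+\xi_l\chi_l)g_l\le1/e$. Therefore

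$$
\chi_{l-1}^2\le\chi_l^2-2(\log2)\xi_l\chi_l-2\ell g_l+\frac2e+(\log2)^2 .
$$

Summing over $l$ gives

$$
(\log\kappa)\sum_lg_l\le\ell^2+1.22\,L-2(\log2)\sum_l\xi_l\chi_l .
$$

The variable $\chi_l$ depends only on $\xi_{l+1},\dots,\xi_L$. Hence the last sum has second moment at most $\ell^2L$, and it is $o(L)$ in probability. Finally,

$$
\log_2G_{\kappa,L}\ge\#\{l:\xi_l=-1\}-\frac1{\log2}\sum_lg_l .
$$

The claim follows from the law of large numbers, because $1.22/\log2<2$. ∎

We now transfer this growth to the central path. Write $\beta_j=\beta(\kappa_j)$.

**Lemma 9.** *Fix $j\in\mathcal J$. With probability at least $\mathbb P(G_{\kappa_j,L_j}\ge N_j^{\beta_j})-K/N_j$, there exists $k\le N_j$ such that, for $\varepsilon=h_{j,k}^2$,*

$$
\frac{y_\varepsilon(T)-y_0(T)}{\sqrt\varepsilon}\ge\frac{N_j^{\beta_j}}{Kj}-1 .
$$

*Proof.* Fix a deterministic index $k$, and put $N=N_j$, $h=h_{j,k}$ and $\varepsilon=h^2$. We construct a trajectory $\hat z$ close to $z_\varepsilon$, and then examine it on the event $\{\zeta_j=k\}$.

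By (15), the thresholds are separated from $h$ as follows.

- In blocks before $j$, we have $s\ge\rho_j^{1/8}\ge h^{1/4}\ge N^5h$.
- In block $j$, either $s\ge N^5h$ or $s\le N^{-5}h$.
- In blocks after $j$, we have $s\le\rho_j\le N^{-10}h$.

**Step 1: two martingales.** Call a step *free* if it is a search step with $s>h$ or a closing step with $s<h$. Call it *blocked* otherwise. Its type is known when it begins.

In each block $i$, define $a_{i,l}$ backwards, as a function of $\xi_{i,1},\dots,\xi_{i,l}$. Set $a_{i,L_i+1}=w_i$. Let $a_{i,l-1}$ be the harmonic mean of the two possible values of $a_{i,l}$ if step $l$ is free, and their arithmetic mean if it is blocked. Then

$$
a_{i,L_i}=\begin{cases}\kappa_i&\text{if }s_{i,\zeta_i}>h,\\1&\text{if }s_{i,\zeta_i}<h,\end{cases}
\qquad\qquad1\le a_{i,l}\le\kappa_i\quad(l\le L_i). \tag{19}
$$

Number all steps consecutively by $\nu=1,2,\dots$. If $\nu$ is step $l$ of block $i$, put

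$$
S_\nu=c_0\Big(\prod_{i'<i}w_{i'}\Big)\,a_{i,l}\,\Big(\prod_{i'>i}a_{i',0}\Big).
$$

Put also $S_0=c_0\prod_ia_{i,0}$, which is deterministic. Then $2\le S_\nu\le\bar S$, and the final or limiting value of $S_\nu$ is $1+M$. Moreover, $S_{\nu-1}$ is the harmonic or arithmetic mean of the two possible values of $S_\nu$, according to the type of step $\nu$.

Define $X_0=1$. Let $X_\nu=X_{\nu-1}S_{\nu-1}/S_\nu$ at free steps, and $X_\nu=X_{\nu-1}$ at blocked steps. Both $X_\nu$ and $S_\nu X_\nu$ are positive martingales, so

$$
X_\nu-X_{\nu-1}=v_\nu\xi_\nu,\qquad S_\nu X_\nu-S_{\nu-1}X_{\nu-1}=\mu_\nu\xi_\nu ,
$$

where $v_\nu$ and $\mu_\nu$ are known when the step begins. We have $\mu_\nu=0$ at free steps and $v_\nu=0$ at blocked steps. Positivity gives $|v_\nu|\le X_{\nu-1}$ and $|\mu_\nu|\le\bar SX_{\nu-1}$.

By (19), $X_\nu=1$ before block $j$. Each step of block $j$ multiplies $X$ by at most $2$. A later block $i$ multiplies it only at the closing step, by $1+b_i\xi_{i,L_i+1}$. Thus $X_\nu\le\bar SN$, and

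$$
|v_\nu|,\ |\mu_\nu|\le N^2/2 . \tag{20}
$$

Let $X_\infty$ denote the final or limiting value of $X_\nu$.

We also need the sign condition

$$
s<h\quad\Longrightarrow\quad v_\nu\ge0,\ \ \mu_\nu\ge0 . \tag{21}
$$

At a closing step of block $i$ with $s<h$, we have $v_\nu=b_iX_{\nu-1}$ and $\mu_\nu=0$. At a search step with $s<h$, we have $v_\nu=0$, and every index in the lower half has its threshold below $h$. By (19), the outcome $\xi_\nu=-1$ then gives $a_{i,l}=1$, the smallest possible value. Hence $\mu_\nu\ge0$.

**Step 2: the comparison trajectory.** On $[0,1]$, solve the deterministic penalized problem with $\dot y=u$, $y(0)=0$, the given running cost, and terminal weight $S_0-1$. Its solution satisfies

$$
\hat u>0,\qquad\hat u(\hat u+\hat p)=h^2,\qquad\hat p(t)=(S_0-1)\hat y(1)+\int_t^1C(\hat y+1).
$$

Since $\hat p\ge0$, we have $\hat u\le h$ and $\hat y\le h\le1$. On $[1-1/j,1]$ we have $C\le h$, so $\hat p\le(\bar S+1)h$ and $\hat u\ge h/(\bar S+2)$. Thus $x:=\hat y(1)$ satisfies

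$$
\frac h{(\bar S+2)j}\le x\le h . \tag{22}
$$

Define $v=v_\nu\psi$ and $\mu=\mu_\nu\psi$ on step $\nu$, and $v=\mu=0$ on $[t_*,3]$. These processes are square integrable because the two martingales are bounded. On $[1,3]$, set

$$
\hat u=u_0+xv,\qquad \hat y=y_0+x\Big(1+\int_1^tv\,dW\Big),
$$

$$
\hat q=q_0+x(\mu-v),\qquad \hat p=p_0+x\Big(S_0-1+\int_1^t(\mu-v)\,dW\Big).
$$

The definitions of $\hat y$ and $\hat p$ agree at $t=1$ with the previous ones. At the final time,

$$
\hat y(3)-y_0(3)=xX_\infty,\qquad\hat p(3)-p_0(3)=xMX_\infty .
$$

Therefore, with $\hat q=0$ on $[0,1)$, $\hat z$ is a trajectory. Its multiplier is $\hat\lambda=\hat u+\hat p$ on $[0,1)$ and $\hat\lambda=\lambda_0+x\mu$ on $[1,3]$.

**Step 3: distance to the central path.** Lemma 7 and (20)–(22) give the following facts.

- On a step with $s>h$, one of $\hat u,\hat\lambda$ is zero and the other is at least $s\psi/2$.
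- On a step with $s<h$, both are non-negative and $\hat u\hat\lambda\le N^2hs\psi^2$.

In addition, $\hat u\hat\lambda=\varepsilon$ on $[0,1)$, and $(\hat u,\hat\lambda)=(0,1)$ on $[t_*,3]$. By Lemma 2(i) and (iii), the variation $z_\varepsilon-\hat z$ satisfies the hypothesis of Lemma 1 with

$$
f^2=\begin{cases}
0&\text{on }[0,1),\\
h^2\mathbf 1_{\{\psi<h^{1/4}\}}+4h^3&\text{on blocks }i<j,\\
h^2+\hat u\hat\lambda&\text{on blocks }i\ge j,\\
h^4&\text{on }[t_*,3].
\end{cases}
$$

In the second line we used that $s\psi/2\ge h^{1/2}/2$ when $\psi\ge h^{1/4}$. This line is present only if $j\ge2$. In that case, (15) and (16) bound the measure of $\{\psi<h^{1/4}\}$ by $3N^{-2}$.

The blocks $i\ge j$ have total length at most $N^{-2}$, and block $j$ has at most $N$ steps. Using (17), we obtain

$$
\|f\|_2^2\le3h^2N^{-2}+4h^3+h^2N^{-2}+N^2h\,(N\cdot N^{-5}h+\rho_j)+2h^4\le Kh^2N^{-2}.
$$

The last inequality uses $\rho_j\le N^{-10}h$ and $h\le N^{-2}$. Lemma 1 with $\tau=0$ and Chebyshev's inequality now give

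$$
\mathbb P\big(|y_\varepsilon(T)-y_0(T)-xX_\infty|>h\big)\le KN^{-2}. \tag{23}
$$

**Step 4: the selected scale.** Work on the event $\{\zeta_j=k\}$. Search step $l$ of block $j$ is free exactly when $k$ belongs to the lower half, that is, when $\xi_{j,l}=-1$. In this case all discarded indices exceed $k$, so by (19) the other possible value of $a_{j,l}$ is $\kappa_j$. If $\xi_{j,l}=1$, all discarded indices are less than $k$, and the other possible value is $1$. Also $a_{j,L_j}=\kappa_j$.

Thus $(a_{j,l})_{l\le L_j}$ obeys (18). After the search steps of block $j$, the value of $X$ is $G_{\kappa_j,L_j}$, computed from the signs of that block. The closing step is blocked, so

$$
X_\infty\ge G_{\kappa_j,L_j}\prod_{i>j}(1-b_i)\ge G_{\kappa_j,L_j}/\bar S\qquad\text{on }\{\zeta_j=k\}. \tag{24}
$$

Finally, sum (23) over the $N$ values of $k$. Outside an event of probability at most $K/N$, the approximation holds for all $k$ at once, and hence for $k=\zeta_j$. The conclusion follows from (22) and (24). ∎

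### 3.4 Optimality of the estimates

We first show that Theorem 6 cannot be improved.

**Theorem 10.** *Let $\phi:(0,1)\to[1,\infty)$ be nonincreasing, with*

$$
\liminf_{\varepsilon\downarrow0}\frac{\log\phi(\varepsilon)}{\log|\log\varepsilon|}=0 .
$$

*There is a problem with $n=m=d=1$, $T=3$, $R=1$ and $1\le M\le2$, satisfying (H1), (H2) and strict complementarity, for which $\mathbb E\,\mathcal E(\varepsilon)=o(\varepsilon)$ and, with $\varepsilon_k=4^{-k}$,*

$$
\limsup_{k\to\infty}\frac{|y_{\varepsilon_k}(T)-y_0(T)|^2}{\varepsilon_k\,\phi(\varepsilon_k)}=+\infty\qquad\text{almost surely.}
$$

*Proof.* Take $\mathcal J=\mathbb N^*$ and $b_j=2^{-j-3}$, so that $\bar S\le3$. This fixes the numbers $\beta_j>0$ and the constant $K$ of Lemma 9.

Rounding $\varepsilon$ up to a power of $4$ does not increase $\phi$. Hence the hypothesis on $\phi$ also holds along powers of $4$. For each $j$, there are therefore arbitrarily small $\rho_j\in\{2^{-i}:i\in\mathbb N^*\}$ with $\phi(\rho_j^2)\le|\log\rho_j|^{\beta_j/4}$. Let $N_j$ be the largest power of $2$ with $N_j^4\le|\log\rho_j|$. Then

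$$
\phi(\rho_j^2)\le(2N_j)^{\beta_j}.
$$

Choose the $\rho_j$ successively, each so small that the following hold:

- conditions (15) are satisfied;
- the probability in Lemma 9 is at least $1-2^{-j}$, which is possible by Lemma 8;
- $N_j^{\beta_j}/(Kj)-1\ge\big(j\,(2N_j)^{\beta_j}\big)^{1/2}$.

By the Borel–Cantelli lemma, almost surely, for every large $j$ there is an $\varepsilon=h_{j,k}^2\in[\rho_j^2,\rho_j]$ such that

$$
|y_\varepsilon(T)-y_0(T)|^2\ge j\,\varepsilon\,\phi(\rho_j^2)\ge j\,\varepsilon\,\phi(\varepsilon).
$$

Each such $\varepsilon$ is a power of $4$, and $\rho_j\to0$. Strict complementarity follows from Lemma 7, and the mean square estimate from Corollary 3. ∎

Theorems 6 and 10 give the equivalence stated in the introduction. The random constant in Theorem 6 depends on the particular problem. Our last result shows that, for estimates that are uniform under bounds on the data, the exponent one in (9) is optimal.

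**Theorem 11.** *For every $\gamma\in(0,1)$ there is a constant $\bar C$ with the following property. For each sufficiently small $\varepsilon_*>0$ there is a strictly complementary problem with $n=m=d=1$ and $T=3$, satisfying (H1) and (H2) with $\alpha=\bar D=1$ and this $\bar C$, such that*

$$
\mathbb P\Big(\sup_{\varepsilon_*\le\varepsilon\le1}\frac{|y_\varepsilon(T)-y_0(T)|^2}{\varepsilon}\ge|\log\varepsilon_*|^\gamma\Big)\longrightarrow1\qquad\text{as }\varepsilon_*\downarrow0 .
$$

*Proof.* Take $\mathcal J=\{1\}$. Since $\beta(\kappa)\to1/2$ as $\kappa\to\infty$, we can fix $b_1$ so close to $1$ that $2\beta_1>\gamma$. This fixes $\bar C=\bar S-1$.

Put $\rho_1=\sqrt{\varepsilon_*}$, and let $N_1$ be the largest power of $2$ with $N_1^{15N_1}\le\rho_1^{-1/2}$. Then $N_1=|\log\varepsilon_*|^{1-o(1)}$, and (15) holds for small $\varepsilon_*$. All the parameters $h_{1,k}^2$ lie in $[\varepsilon_*,1]$. By Lemmas 8 and 9, with probability tending to one the supremum is at least

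$$
\big(N_1^{\beta_1}/K-1\big)^2=|\log\varepsilon_*|^{2\beta_1-o(1)} .
$$

This exceeds $|\log\varepsilon_*|^\gamma$ for small $\varepsilon_*$. ∎
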